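\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,enumitem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathsf{H}}
\newcommand{\In}{\mathsf{I}}

\begin{document}
\title{Distributed Nonsmooth Optimization with Coupled Inequality Constraints via One-Bit Links: Generic Convergence Exponents for Strongly Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note asks how fast a network can solve a convex problem with separable nonsmooth costs and $M$ coupled nonlinear inequality constraints over one-bit channels. The costs are strongly convex, the graph is fixed, connected, undirected and known, and local computation is unrestricted. Each agent must find its own decision and the common multiplier. The results hold for almost every strictly feasible choice of the private resource vectors at which $m\ge1$ constraints bind.

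If a channel carries one bit each way per round, the optimal exponent of linear convergence over all algorithms is exactly $\sigma/m$ bits per round, where $\sigma$ is the fractional spanning-tree packing number of the network. The same exponent is attained if a channel only tells its two ends which of two numbers is larger. For such channels it is optimal among algorithms that reload the compared numbers in a vanishing fraction of the rounds, and within a factor of two among all algorithms. Finally, if each agent posts a single $M$-vector and observes only the signs of its differences with its neighbors, then the exponent $M/m\ge1$ is attained on every connected graph, and it is optimal on graphs with a bridge.
\end{abstract}

\section{Introduction}
Resource allocation in a network leads to problems with separable costs and a few constraints that involve every agent. Without a coordinator, the agents have to agree on the multipliers of these constraints through their neighbors, which is often done with auxiliary consensus dynamics \cite{Chang}. Liang, Zeng and Hong \cite{Liang} instead added an exact $\ell_1$ penalty on the disagreement of local multipliers $\lambda_i$ to the Lagrangian. For strictly convex costs and a large enough penalty gain, they proved convergence of the resulting continuous-time dynamics, and an $O(1/t)$ rate for the Lagrangian value at time averages.

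All that agent $i$ uses of a neighbor $j$ in that dynamics is the sign of $\lambda_i-\lambda_j$. In continuous time a sign may switch infinitely fast, but an implementation reads it finitely often. This raises the question of how much accuracy one reading can buy. Sampled sign methods converge sublinearly with diminishing steps and reach a neighborhood of the optimum with constant steps \cite{Zhang,Doost}. With digital messages, linear convergence is known for averaging \cite{Li} and for smooth optimization \cite{Magnusson,Alimisis}, with guarantees that depend on spectral or conditioning parameters.

On the negative side, the number of bits needed for optimization has lower bounds up to constant factors \cite{Tsitsiklis,Korhonen}, and sharp rates are known for gradient methods over a single link \cite{Lin}. For computing averages on general graphs, the standard tool is the cut-set bound \cite{Ayaso,Su}. It exceeds what tree-based schemes achieve by a factor of up to two, already for sums on a complete graph \cite{Zhou}. Stronger counting bounds are known for schemes that only add and forward items \cite{Patarasuk}, but they do not cover arbitrary coding.

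The aim of this note is to determine the best exponent itself. Let $\sigma$ be the fractional spanning-tree packing number of the network, $\kappa<2\sigma$ its minimum cut, and $m\ge1$ the number of binding constraints. We assume strongly convex costs, a fixed known graph, and unrestricted local memory and computation. For almost every strictly feasible choice of the private resource vectors, we prove the following.
\begin{itemize}[leftmargin=*]
\item With one bit in each direction per channel and round, the optimal exponent is exactly $\sigma/m$. The converse covers all interactive, nonlinear and randomized algorithms, and it holds for each fixed choice of cost and constraint functions.
\item With one comparison per channel and round, the exponent $\sigma/m$ is still attained. It is optimal among algorithms that reload the compared numbers in a vanishing fraction of the rounds. No algorithm exceeds $\kappa/m$.
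\item With exactly the information pattern of \cite{Liang}, the exponent $M/m\ge1$ is attained on every connected graph. It is optimal whenever the graph has a bridge.
\end{itemize}
Thus neither the condition number nor the spectral gap enters the exponent, and no penalty gain has to be chosen. To our knowledge the first statement is new even for average consensus. The results are asymptotic, and we give no bound on the transient.

Section II collects preliminaries and Section III formulates the problem. Section IV constructs the algorithm and proves the converse. Section V gives two examples, and Section VI concludes.

{\em Notations}: $\R^n_+$ is the nonnegative orthant, and inequalities between vectors are componentwise. We write $\|\cdot\|$ for the maximum norm and the matrix norm it induces, and $|\cdot|_1$, $|\cdot|_2$ for the $\ell_1$- and $\ell_2$-norms. For a vector $v$, $v^+$ is its positive part and $v_\A$ is the subvector indexed by $\A$. The $\ell$th unit vector is $\bm e_\ell$. Logarithms are to base $2$, and ``almost every'' refers to Lebesgue measure.

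\section{Preliminaries}
This section recalls facts from graph theory, real analysis and information theory.

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $N\ge2$ nodes, in which edge $e$ consists of $c_e\ge1$ parallel {\em channels}. For a partition $\mathcal P$ of $\mathcal V$, let $c(\mathcal P)$ be the number of {\em crossing} channels, that is, those joining different parts. Define
\[
\sigma\triangleq\min_{|\mathcal P|\ge2}\frac{c(\mathcal P)}{|\mathcal P|-1},\qquad
\kappa\triangleq\min_{|\mathcal P|=2}c(\mathcal P).
\]
At least $\kappa$ channels leave each part, so $\sigma\le\kappa\le2(1-1/N)\sigma$. The next lemma is the theorem of Tutte \cite{Tutte} and Nash-Williams \cite{NashWilliams}, applied to the multigraph with $n_0c_e$ copies of $e$.

\begin{lemma}\label{lem:trees}
If $n_0$ and $n_0\sigma$ are positive integers, then $\mathcal G$ has $n_0\sigma$ spanning trees, repetitions allowed, such that each edge $e$ lies in at most $n_0c_e$ of them.
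\end{lemma}

The following facts are Rademacher's theorem and two consequences of the area formula \cite{Evans}.

\begin{lemma}\label{lem:lipschitz}
A Lipschitz map $F:\R^n_+\to\R^n$ is differentiable almost everywhere and sends null sets to null sets. The image of the set where $F$ has a singular derivative is null.
\end{lemma}

For finitely valued random variables, $\En$ denotes entropy and $\In$ denotes mutual information. We use the chain rules and the fact that conditioning does not increase entropy \cite{Cover}. Let $\En_2$ be the binary entropy function. By subadditivity and concavity, a random binary string of length $n$ with at most $\delta n\le n/2$ ones in expectation has entropy at most $n\En_2(\delta)$.

\section{Problem Formulation}
Agent $i\in\mathcal V=\{1,\dots,N\}$ has a local set $\Omega_i\subset\R^{n_i}$, a cost $f_i$, a constraint map $g_i$ with values in $\R^M$, and a resource vector $b_i\in\R^M$. The network has to solve
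\begin{equation}\label{eq:problem}
\min_{x_i\in\Omega_i,\ i\in\mathcal V}\ \sum_{i}f_i(x_i)\quad\text{s.t.}\quad\sum_ig_i(x_i)\le\sum_ib_i .
\end{equation}

\begin{assumption}\label{ass}
For each $i$, the set $\Omega_i$ is nonempty, compact and convex. The function $f_i$ and the components of $g_i$ are finite and convex on an open convex set containing $\Omega_i$, and $f_i$ is strongly convex on $\Omega_i$. The graph $\mathcal G$ is connected and undirected.
\end{assumption}

Let $\mathcal B$ be the open set of all $\bm b=(b_1,\dots,b_N)$ for which some $\bar x\in\prod_i\Omega_i$ satisfies the coupled constraints strictly. For $\bm b\in\mathcal B$, problem \eqref{eq:problem} has a unique solution $x^*$ and a nonempty compact convex set $\Lambda^*$ of multipliers. Let $\A^*$ be the set of coupled constraints that hold with equality at $x^*$, and put $m=m(\bm b)\triangleq|\A^*|$.

Time runs in synchronous rounds $t=1,2,\dots$, and each channel is used once per round. We consider three models.
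\begin{enumerate}[leftmargin=2.5em]
\item[(B)] {\em Bits.} Each end of a channel sends one bit to the other end. The outcome of the use is this pair of bits.
\item[(C)] {\em Comparisons.} The first and second ends of a channel apply real numbers $u$ and $v$. The outcome, seen by both, is $+1$ if $u\ge v$ and $-1$ otherwise.
\item[(S)] {\em Signs of relative states.} This is model (C) with $c_e=M$, where agent $i$ must apply the same vector $z_i(t)\in\R^M$ on all its edges. It is the sampled information pattern of \cite{Liang}.
\end{enumerate}

The agents know $M$, $\mathcal G$ and the numbers $c_e$. An {\em algorithm} specifies what each agent sends or applies, and its estimate $(x_i(t),\lambda_i(t))$ after round $t$. These are functions of the agent's own data and of the outcomes it has seen, and they are Borel measurable in $b_i$. A randomized algorithm also depends measurably on a seed that is independent of the data. The {\em exponent} of a run is
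\begin{equation}\label{eq:exponent}
\rho(\bm b)\triangleq\liminf_{t\to\infty}\ -\frac1t\log\max_i\Big(\|x_i(t)-x_i^*\|+\min_{\lambda\in\Lambda^*}\|\lambda_i(t)-\lambda\|\Big).
\end{equation}

In model (C), an agent marks some rounds, including the first, as {\em reloads} of its end of a channel. The marks may depend on its data and past observations, and at a reload it may apply any number. In every other round it applies the previous number plus an increment that depends only on the past outcomes of that channel and the past marks of that end. This is no restriction, because every round can be marked. A run has {\em sparse reloads} if there are $o(t)$ reloads in the first $t$ rounds.

The goal is to find the largest attainable exponent. The setting differs from that of \cite{Liang} in three ways.
\begin{itemize}[leftmargin=*]
\item Every reading of a sign is counted, and the error concerns the current decisions and multipliers.
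\item The agents may keep auxiliary variables and solve local problems exactly. In model (S), the posted vector need not be the multiplier estimate.
\item The costs are strongly convex rather than strictly convex. As in \cite{Liang}, both costs and constraints may be nonsmooth.
\end{itemize}

\section{Main Results}
We first show how to add numbers at full rate through sign couplings. We then design the algorithm and find its exponent, and finally prove the matching bounds. Throughout, put
\[
R\triangleq\sigma\ \text{ in models (B) and (C)},\qquad R\triangleq M\ \text{ in model (S)}.
\]

\subsection{Summation through Sign Couplings}

\begin{lemma}\label{lem:sum}
Suppose that each agent holds a vector of $m\le M$ integers of modulus at most $2^k$, where $k\ge1$ is known. All agents can learn the exact sum of these vectors by a procedure that lasts $mk/R+O(k^{2/3})$ rounds. In model (C) it uses $O(k^{2/3})$ reloads. The implied constants depend only on $M$, $\mathcal G$ and the $c_e$.
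\end{lemma}

\begin{IEEEproof}
Add $2^k$ to every entry and cut its binary expansion into digits of $B_0=\lceil\sqrt k\rceil$ bits. Each agent now has $mk/B_0+O(1)$ digits, and it suffices to sum each digit over the agents. All partial sums fit into {\em words} of $B=B_0+\lceil\log N\rceil\ge2$ bits.

On a rooted spanning tree we work in {\em ticks}. In each tick every nonroot agent delivers one word to its parent, and the root issues one word, which must reach everybody within $N$ further ticks. An agent at depth $d\ge1$ delivers its subtree's sum for digit $j$ in tick $j+N-d$, and the root issues the total in tick $j+N$. Thus a tree handles $n$ digits in $n+2N$ ticks. It remains to implement a tick.

{\em Models (B) and (C).} It suffices to exchange one word in each direction on every tree edge, so that the root's words descend one level per tick. In model (B) this takes $B$ uses of a channel. In model (C), two ends holding words $w$ and $w'$ reload with $u=2^{-B}w$ and $v=2^{-B}w'$. After the $j$th outcome $s_j$ since the reload, they update
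\begin{equation}\label{eq:pair}
u\leftarrow u-2^{-j-1}s_j,\qquad v\leftarrow v+2^{-j-1}s_j .
\end{equation}
By induction, $|u-v|\le2^{-j}$ after $j$ updates. Hence $w-w'$ is the integer nearest to $2^B\sum_{j=1}^{B+2}2^{-j}s_j$. Each end knows its own word, so after $B+2$ uses it knows the other. An idle channel continues \eqref{eq:pair} without reloads.

Take the $n_0\sigma$ trees of Lemma \ref{lem:trees} and share the digits evenly among them. Each channel serves at most $n_0$ trees, one after another. A tick of all the trees therefore fits into $n_0(B+2)$ rounds and needs $O(1)$ reloads. There are $mk/(B_0n_0\sigma)+O(1)$ ticks, which gives $mk/\sigma+O(\sqrt k)$ rounds and $O(\sqrt k)$ reloads.

{\em Model (S).} Use one spanning tree and share the digits evenly among the $M$ coordinates. Consider one coordinate and one tick. Agent $i$ starts from its word, $z_i(0)=w_i$, and the root keeps its word $w_{\rm root}$. Put $\beta=(1+1/B)/2$ and $\gamma_d=2^BB^d$. An agent $i$ at depth $d\ge1$ with parent $\pi$ runs
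\begin{equation}\label{eq:cascade}
z_i(j+1)=z_i(j)+\gamma_d\beta^j\,\mathrm{sgn}\big(z_\pi(j)-z_i(j)\big),
\end{equation}
where a tie is resolved by the channel's outcome. We claim that $|z_\pi(j)-z_i(j)|\le2\gamma_d\beta^j$. This is true for $j=0$. If it is true for $j$, then the move of agent $i$ leaves a gap of at most $\gamma_d\beta^j$. The move of its parent adds at most $\gamma_d\beta^j/B$, and the total is $2\gamma_d\beta^{j+1}$.

Summing along the path to the root gives $|z_i(n)-w_{\rm root}|\le2N2^BB^N\beta^n$. Since $\log(1/\beta)=1-O(1/B)$, this is less than $1/2$ for some $n=B+O(\log B)$. Every agent then obtains $w_{\rm root}$ by rounding $z_i(n)$. The parent of $i$ has seen all the signs in \eqref{eq:cascade}, so it knows the displacement $z_i(n)-w_i$. It obtains $w_i$ by rounding $w_{\rm root}$ minus this displacement. There are $mk/(B_0M)+O(1)$ ticks, and hence $mk/M+O(\sqrt k\log(k+1))$ rounds.
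\end{IEEEproof}

With $k=1$, the lemma decides in $O(1)$ rounds whether every agent passes a local test. Repeated tests find a common bound on the lengths of arbitrary integers, so these can also be summed in finitely many rounds.

\begin{remark}
Rules \eqref{eq:pair} and \eqref{eq:cascade} are sampled sign couplings with geometrically decreasing gains. Delivering two messages through one difference is the idea of Shannon's additive two-way channel \cite{Shannon}. Taking $\beta>1/2$ to absorb a disturbance is the idea of the $\beta$-encoder \cite{Daubechies}. Summation over packed trees is used, for example, in \cite{Wang}.
\end{remark}

\subsection{Distributed Algorithm Design and Convergence}
For $\lambda\in\R^M_+$, define
\[
\hat x_i(\lambda)\triangleq\mathop{\rm argmin}_{x\in\Omega_i}\{f_i(x)+\lambda^Tg_i(x)\},\qquad G_i(\lambda)\triangleq g_i(\hat x_i(\lambda)),\qquad h_i(\lambda)\triangleq G_i(\lambda)-b_i,
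\]
and put $G=\sum_iG_i$ and $h=\sum_ih_i$. Let $\alpha$ be a modulus of strong convexity of $f_i$. Adding the growth inequalities at two minimizers gives
\[
\alpha|\hat x_i(\lambda)-\hat x_i(\lambda')|_2^2\le(\lambda-\lambda')^T\big(G_i(\lambda')-G_i(\lambda)\big).
\]
Since $g_i$ is Lipschitz on $\Omega_i$, the maps $\hat x_i$ and $G_i$ are bounded and Lipschitz. The vector $h(\lambda)$ is a supergradient of the dual function $q(\lambda)\triangleq\sum_if_i(\hat x_i(\lambda))+\lambda^Th(\lambda)$. Moreover, $\lambda\in\Lambda^*$ if and only if
\begin{equation}\label{eq:kkt}
\lambda\ge0,\qquad h(\lambda)\le0,\qquad\lambda^Th(\lambda)=0,
\end{equation}
and then $\hat x_i(\lambda)=x_i^*$.

We call $\bm b\in\mathcal B$ with $m\ge1$ {\em regular} if the following conditions hold.
\begin{enumerate}[leftmargin=*]
\item $\Lambda^*=\{\lambda^*\}$, and $\lambda^*_\ell>0$ for all $\ell\in\A^*$.
\item As a function of multipliers supported in $\A^*$, each $h_{i,\A^*}$ has a derivative $A_i\in\R^{m\times m}$ at $\lambda^*$, and $A\triangleq\sum_iA_i$ is invertible.
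\end{enumerate}

\begin{lemma}\label{lem:generic}
Under Assumption \ref{ass}, almost every $\bm b\in\mathcal B$ with $m(\bm b)\ge1$ is regular.
\end{lemma}

\begin{IEEEproof}
For nonempty $\A\subset\{1,\dots,M\}$, regard $G_{i,\A}$ and $G_\A$ as maps from $\R_+^\A$ to $\R^\A$. Let $\mathcal Z_\A$ consist of the boundary of $\R^\A_+$, the points where some $G_{i,\A}$ is not differentiable, and the points where $G_\A$ has a singular derivative. By Lemma \ref{lem:lipschitz}, $G_\A(\mathcal Z_\A)$ is null. So for almost every $\bm b$ we have $\sum_ib_{i,\A}\notin G_\A(\mathcal Z_\A)$ for all $\A$.

Any $\lambda^*\in\Lambda^*$ is supported in $\A^*$ and solves $G_{\A^*}(\lambda^*)=\sum_ib_{i,\A^*}$. For $\bm b$ as above, it therefore lies outside $\mathcal Z_{\A^*}$. The invertible derivative makes it an isolated solution, and convexity of $\Lambda^*$ gives uniqueness.
\end{IEEEproof}

The algorithm maintains a common set $\A$, a common multiplier $\lambda\ge0$ supported in $\A$, and private vectors $y_i\in\R^M$ with $\sum_iy_i=0$. These form a {\em $p$-certificate} if, for every $i$,
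\begin{subequations}
\begin{align}
\|h_{i,\A}(\lambda)-y_{i,\A}\|&\le2^{-p},\label{eq:cert1}\\
h_{i\ell}(\lambda)&\le y_{i\ell}\quad\text{for all }\ell\notin\A.\label{eq:cert2}
\end{align}
\end{subequations}
Each agent can test its own conditions. The next lemma shows that they control the error.

\begin{lemma}\label{lem:cert}
Under Assumption \ref{ass}, let $\bm b$ be regular. There are constants $p_0$ and $C_0$ such that every $p$-certificate with $p\ge p_0$ satisfies $\A=\A^*$ and $\|\lambda-\lambda^*\|\le C_02^{-p}$.
\end{lemma}

\begin{IEEEproof}
Summation over $i$ gives $\|h_\A(\lambda)\|\le N2^{-p}$ and $h_\ell(\lambda)\le0$ for $\ell\notin\A$. Let $\bar x$ satisfy all coupled constraints with slack $\gamma>0$. Then
\[
\sum_i\min_{\Omega_i}f_i-N2^{-p}|\lambda|_1\le q(\lambda)\le\sum_if_i(\bar x_i)-\gamma|\lambda|_1,
\]
so $\lambda$ is bounded for large $p$. Along any sequence of certificates with $p\to\infty$, every cluster point of $\lambda$ satisfies \eqref{eq:kkt}. Hence $\lambda\to\lambda^*$. Since $\lambda^*_\ell>0$ on $\A^*$ and $h_\ell(\lambda^*)<0$ off $\A^*$, we get $\A=\A^*$ for large $p$. The estimate now follows from $h_{\A}(\lambda)=A(\lambda-\lambda^*)_\A+o(\|\lambda-\lambda^*\|)$.
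\end{IEEEproof}

The algorithm runs in stages $\nu=1,2,\dots$. All sums and network-wide tests use Lemma \ref{lem:sum}, and all roundings are to the nearest multiple. Put $c_0=\lceil\log(2MN)\rceil$. Stage $\nu$ is as follows.
\begin{enumerate}[leftmargin=4em]
\item[Step 0.] {\em Start.} Set $\mu^1=0$. For $n=1,2,\dots$, let $\tilde h_i$ be $h_i$ rounded to multiples of $2^{-\nu-n}$, and let $\tilde h=\sum_i\tilde h_i$. Put $\A=\{\ell:\mu^n_\ell+\tilde h_\ell(\mu^n)>0\}$. Let $\lambda$ agree with $\mu^n$ on $\A$ and vanish elsewhere, and put $y_i=\tilde h_i(\lambda)-\tilde h(\lambda)/N$. If this is a $\nu$-certificate, set $p=\nu$ and $k=1$ and go to Step 1. Otherwise continue with $\mu^{n+1}=(\mu^n+\tilde h(\mu^n)/n)^+$.

\item[Step 1.] {\em Slopes.} Agent $i$ forms the matrix with columns
\[
2^p\big(h_{i,\A}(\lambda+2^{-p}\bm e_\ell)-h_{i,\A}(\lambda)\big),\qquad\ell\in\A,
\]
and rounds its entries to multiples of $2^{-k-\nu-c_0}$ to obtain $J_i$. If some entry of some $J_i$ exceeds $2^\nu$ in modulus, end the stage. Otherwise compute $J=\sum_iJ_i$. End the stage unless $J$ is invertible and $\|J^{-1}\|\le2^\nu$.

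\item[Step 2.] {\em Corrections.} Do the following up to $k$ times. Agent $i$ rounds $h_{i,\A}(\lambda)-y_{i,\A}$ to multiples of $2^{-p-k}$ to obtain $d_i$. The network computes $\sum_id_i$ and forms the candidate
\begin{equation}\label{eq:update}
\Delta=-J^{-1}\sum_id_i,\qquad\lambda'_\A=\lambda_\A+\Delta,\qquad y'_{i,\A}=y_{i,\A}+d_i+J_i\Delta,
\end{equation}
with the other entries unchanged. If $\lambda'$ has a negative entry or the candidate violates \eqref{eq:cert2}, end the stage. If the candidate satisfies \eqref{eq:cert1} with $p+k$ in place of $p$, accept it and set $p\leftarrow p+k$. Otherwise reject it and go to Step 3 at once.

\item[Step 3.] {\em Adaptation.} If all $k$ candidates were accepted, set $k\leftarrow k+1$. Otherwise set $k\leftarrow\lfloor k/2\rfloor$. End the stage if $k=0$, and return to Step 1 if not.
\end{enumerate}

One pass through Steps 1--3 is an {\em epoch}, and it is {\em successful} if all $k$ candidates are accepted. Update \eqref{eq:update} preserves $\sum_iy_i=0$. The estimate of agent $i$ is $(\hat x_i(\lambda),\lambda)$ for the latest certificate, with $\lambda=0$ before the first one. A certificate with $\A=\emptyset$ is an exact solution, and the algorithm then stops. This does not occur for regular $\bm b$, where $\lambda^*\neq0$.

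\begin{theorem}\label{thm:achieve}
Under Assumption \ref{ass}, the algorithm has exponent $\rho(\bm b)\ge R/m$ for every regular $\bm b$. In model (C), its run then has sparse reloads.
\end{theorem}

\begin{IEEEproof}
{\em 1) Step 0 terminates.} Suppose that it does not, and put $a_n=|\mu^n-\lambda^*|_2^2$. The projection is nonexpansive and $h$ is a bounded supergradient of $q$. So for some constant $C_1$,
\[
a_{n+1}\le(1+C_12^{-n})a_n-\frac2n\big(q(\lambda^*)-q(\mu^n)\big)+\frac{C_1}{n^2}.
\]
Thus $a_n$ is bounded and $\sum_n(q(\lambda^*)-q(\mu^n))/n<\infty$. Consequently $\mu^n\to\lambda^*$ along a subsequence. Along it, eventually $\A=\A^*$, and $h_i(\lambda)-y_i\to h(\lambda^*)/N$. This limit is zero on $\A^*$ and negative elsewhere, so a $\nu$-certificate is found, which is a contradiction.

{\em 2) Error of a candidate.} Consider an epoch that starts at precision $\bar p\ge p_0$ and passes Step 1 with $\|J^{-1}\|\le\Gamma$. By Lemma \ref{lem:cert} and differentiability at $\lambda^*$, the unrounded matrix in Step 1 differs from $A_i$ by an amount that tends to zero as $\bar p\to\infty$, uniformly over certificates.

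For a correction at precision $p\ge\bar p$ we have $\|d_i\|\le2^{-p}$, and so $\|\Delta\|\le N2^{-p}\min\{\Gamma,2^\nu\}$. Both $\lambda$ and $\lambda'$ therefore lie within $(C_0+N\Gamma)2^{-p}$ of $\lambda^*$. When $\lambda'\ge0$, write
\[
h_{i,\A}(\lambda')-y'_{i,\A}=\big[h_{i,\A}(\lambda)-y_{i,\A}-d_i\big]+\big[h_{i,\A}(\lambda')-h_{i,\A}(\lambda)-A_i\Delta\big]+(A_i-J_i)\Delta .
\]
The first bracket has norm at most $2^{-p-k-1}$, and the second is $o(2^{-p})$. The rounding of $J_i$ contributes at most
\[
M2^{-k-\nu-c_0-1}\cdot N2^{\nu-p}\le2^{-p-k-2}
\]
to the last term. Hence
\begin{equation}\label{eq:error}
\|h_{i,\A}(\lambda')-y'_{i,\A}\|\le2^{-p}\big(\tfrac34\,2^{-k}+\omega_\Gamma(\bar p)\big),
\end{equation}
where $\omega_\Gamma(\bar p)\to0$ as $\bar p\to\infty$, and $\omega_\Gamma$ does not depend on $k$ or $\nu$. In particular, no candidate is rejected if $\omega_\Gamma(\bar p)\le2^{-k-2}$.

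{\em 3) Some stage never ends.} Throughout stage $\nu$ we have $p\ge\nu$. As $\nu\to\infty$, all matrices $J_i$ of that stage tend to $A_i$. So for large $\nu$, Step 1 is always passed, with $\|J^{-1}\|\le2\|A^{-1}\|$. All candidates then lie within $O(2^{-\nu})$ of $\lambda^*$ and are nonnegative.

For $\ell\notin\A^*$, the number $y_{i\ell}$ is fixed in Step 0. As $\nu\to\infty$, it tends to $h_{i\ell}(\lambda^*)-h_\ell(\lambda^*)/N>h_{i\ell}(\lambda^*)$. Thus \eqref{eq:cert2} is never violated for large $\nu$. Finally, \eqref{eq:error} with $\Gamma=2\|A^{-1}\|$ shows that, for large $\nu$, every epoch with $k=1$ is successful. So $k$ never reaches zero, and there is a last stage.

{\em 4) In the last stage, $k\to\infty$.} Each unsuccessful epoch halves $k$, so infinitely many epochs are successful and $p\to\infty$. Fix $\bar k$ and apply \eqref{eq:error} with $\Gamma=2^\nu$. From some time on, every epoch with $k\le2\bar k$ is successful. After that time $k$ reaches $\bar k$ and never falls below it.

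{\em 5) Counting rounds.} Consider a round $t$ of the last stage, with current precision $p$. The earlier stages and Step 0 have cost a constant. The entries of $2^{p+k}d_i$ are integers of modulus at most $2^k$. By Lemma \ref{lem:sum}, an accepted correction therefore lasts $mk/R+O(k^{2/3})$ rounds, and it raises $p$ by $k$. Since $k\to\infty$, the accepted corrections have taken $mp/R+o(p)$ rounds.

The rest of an epoch consists of Step 1 and at most one rejected correction, and lasts $O(k)$ rounds. A successful epoch raises $p$ by $k^2$. Hence the sum of $k$ over the successful epochs is $o(p)$, and so is their number $n_s$. An unsuccessful epoch lowers $k$ by at least $k/2$, while a successful one raises it by one. Hence the sum of $k$ over the unsuccessful epochs is at most $2(n_s+1)$, and the current $k$ is at most $n_s+1$.

Altogether $t=mp/R+o(p)$, and the same count gives $o(p)=o(t)$ reloads. By Lemma \ref{lem:cert} and the Lipschitz continuity of $\hat x_i$, the error at round $t$ is $O(2^{-p})$.
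\end{IEEEproof}

\begin{remark}
Two features of the method deserve comment.
\begin{itemize}[leftmargin=*]
\item It uses no penalty gain, Lipschitz constant, convexity modulus or Slater point.
\item Newton-type steps with quantized matrices are known, for example from \cite{Alimisis}. The exact exponent depends on the private prediction $J_i\Delta$ in \eqref{eq:update}. With it, a correction that gains $k$ bits sums only $k$-bit numbers, although the local responses $h_i$ have moved by much more than the remaining error.
\end{itemize}
\end{remark}

\subsection{Optimality of the Exponent}
A network that finds $\lambda^*$ also finds the total resource in each binding constraint. We therefore need a lower bound for making a sum known in all parts of a partition. Informally, with $P$ parts, $P-1$ copies of the sum's length are spent on gathering and $P-1$ on distributing. The next lemma shows that coding cannot merge these two costs. Its proof uses the product structure of transcripts from communication complexity \cite{Kushilevitz}. Partition bounds matched by tree packings also occur in secret key generation \cite{Nitinawarat}.

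Fix a partition into $P\ge2$ parts with $C$ crossing channels. Let $X_1,\dots,X_P$ be independent and uniform on $\{0,\dots,2^L-1\}^m$, and put $X=(X_1,\dots,X_P)$ and $S=\sum_aX_a$. Suppose that the data in part $a$ are determined by $X_a$, and run a deterministic algorithm for $t$ rounds. The {\em view} $V_a$ consists of $X_a$ and the outcomes on the crossing channels that have an end in part $a$. It determines everything that happens in that part.

\begin{lemma}\label{lem:entropy}
Suppose that $\En(S\mid V_a)\le\varepsilon$ for all $a$. Then the following statements hold.
\begin{enumerate}[leftmargin=*]
\item In each model, $P(mL-\varepsilon)\le2Ct$.
\item In model (B),
\begin{equation}\label{eq:partition}
(P-1)mL\le Ct+2P\varepsilon+m\log P+\zeta
\end{equation}
holds with $\zeta=0$.
\item In model (C), suppose that the expected number of reloads on crossing channels is at most $3C\delta t$, where $\delta\le1/6$. Then \eqref{eq:partition} holds with $\zeta=(3Ct+2PmL)\En_2(3\delta)$.
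\end{enumerate}
\end{lemma}

\begin{IEEEproof}
List the outcomes on crossing channels round by round as $O=(O_1,\dots,O_{Ct})$. Let $e_n$ be the pair of parts involved in use $n$, and define
\[
D\triangleq\sum_{n=1}^{Ct}\sum_{a\in e_n}\En(O_n\mid O_{<n},X_a,S).
\]
We bound $D$ from above and from below.

{\em Upper bound.} Let $V_a^{<n}$ be the view before use $n$. For $a\in e_n$ we have $\En(O_n\mid V_a^{<n})\le1$, since a comparison is binary and in model (B) the part knows the bit it sends. Therefore
\[
\In(S;O_n\mid V_a^{<n})\le1-\En(O_n\mid O_{<n},X_a,S).
\]
For fixed $a$, the left sides add up to $\En(S\mid X_a)-\En(S\mid V_a)\ge mL-\varepsilon$. Summing over $a$ gives
\begin{equation}\label{eq:upper}
D\le2Ct-P(mL-\varepsilon).
\end{equation}
As $D\ge0$, this proves statement 1).

{\em Lower bound.} Suppose that $W=(O,Z,Q_1,\dots,Q_{Ct})$ is a function of $X$ with the following properties.
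\begin{enumerate}[leftmargin=2.5em]
\item[(i)] Every level set of $W$ is a product set.
\item[(ii)] For each $a\in e_n$, $Q_n$ is a function of $(O,Z,Q_{<n},X_a)$.
\item[(iii)] $\En(Z)\le\zeta$.
\end{enumerate}
Denote the successive entries of $W$ by $W_j$. Assign the pair $e_n$ to $O_n$ and to $Q_n$, and any pair to $Z$. For an entry with pair $\{a,a'\}$,
\begin{align*}
&\En(W_j\mid W_{<j},X_a,S)+\En(W_j\mid W_{<j},X_{a'},S)\\
&\qquad\ge2\En(W_j\mid W_{<j},S)-\sum_{a''=1}^P\In(W_j;X_{a''}\mid W_{<j},S).
\end{align*}
Indeed, equality holds if the sum is restricted to $a''\in\{a,a'\}$. Add these inequalities over $j$. The entries $Q_n$ contribute zero on the left by (ii), and $Z$ contributes at most $2\zeta$. The chain rules give
\begin{equation}\label{eq:lower}
D+2\zeta\ge2\En(W\mid S)-\sum_a\In(W;X_a\mid S)\ge2\En(W\mid S)-PmL .
\end{equation}

By (i), the $X_a$ are independent given $W$. Write $X_{-a}$ for the inputs other than $X_a$, and take any $a'\ne a$. Then
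\[
\En(X_a\mid W)=\En(X_a\mid W,X_{-a})=\En(S\mid W,X_{-a})\le\En(S\mid V_{a'})\le\varepsilon .
\]
Since $\En(S)\le mL+m\log P$, it follows that
\[
\En(W\mid S)=\En(X\mid S)-\En(X\mid W,S)\ge(P-1)mL-m\log P-P\varepsilon .
\]
Together with \eqref{eq:upper} and \eqref{eq:lower}, this yields \eqref{eq:partition}. It remains to construct $W$.

{\em Construction in model (B).} Take $Z$ and the $Q_n$ constant. An input produces the outcomes $o$ if and only if each part, when fed the incoming bits of $o$, sends the outgoing bits of $o$. This is a separate condition on each $X_a$, which proves (i) and statement 2).

{\em Construction in model (C).} Let $Z_1$ be the binary string of length $2Ct$ that records the reloads at both ends of the crossing channels. Once $O$ is fixed, the marks and the applied numbers of part $a$ are functions of $X_a$. Cut the time axis of each crossing channel into segments, starting a new segment at each reload of either end.

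In round $\tau$ of a segment, the difference of the applied numbers is $u(X_a)-v(X_{a'})+\theta_\tau$. Here $u$ and $v$ give the numbers applied in the first round of the segment, and the functions $u,v$ and the constants $\theta_\tau$ are determined by $(O,Z_1)$. Each outcome is thus a lower or an upper bound on $u(X_a)-v(X_{a'})$. In each segment select the first use giving the strongest lower bound and the first giving the strongest upper bound, where they exist. Call these uses {\em essential}. There are at most twice as many essential uses as reloads. Induction on the rounds shows that an input has the record $(O,Z_1)=(o,z_1)$ if and only if
\begin{enumerate}[leftmargin=2.5em]
\item[(a)] each part, when fed $o$, produces its marks in $z_1$, and
\item[(b)] the essential inequalities determined by $(o,z_1)$ hold.
\end{enumerate}

We next define nested product sets $Q_0\supset Q_1\supset\cdots$ containing $X$, starting from the whole input space. If use $n$ is not essential, put $Q_n=Q_{n-1}$. Otherwise its inequality has the form $\varphi(X_a)\ge\psi(X_{a'})$ or $\varphi(X_a)>\psi(X_{a'})$. Merge the factors $a$ and $a'$ of $Q_{n-1}$, as disjoint sets, into one list sorted by the values of $\varphi$ and $\psi$. Break ties by a fixed rule so that the inequality holds exactly when the element of factor $a$ comes later.

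Split the list into two consecutive halves whose sizes differ by at most one. While $X_a$ and $X_{a'}$ lie in the same half, keep that half and split again. Let $r_n$ be the number of times a half is kept. At the last split, $X_a$ lies in the later half and $X_{a'}$ in the earlier half. Obtain $Q_n$ by restricting factor $a$ to that later half and factor $a'$ to that earlier half. Every point of $Q_n$ satisfies the inequality and would lead to the same $r_n$ and $Q_n$.

Keeping a half discards at least a third of the list, and hence at least a third of one of the two factors. Therefore
\[
\sum_nr_n\le\frac{PmL}{\log(3/2)}\le2PmL .
\]
Let $Z_2$ consist of $r_n$ zeros followed by a one for each essential use in turn, padded with zeros to length $Ct+2PmL$. Put $Z=(Z_1,Z_2)$. This string has length $3Ct+2PmL$ and at most $9C\delta t$ ones in expectation, which gives (iii).

Given $O$, $Z$ and $Q_{n-1}$, either $X_a$ or $X_{a'}$ identifies the $r_n$ halves that were kept. These determine $Q_n$, which gives (ii). Finally, a level set of $W$ is the set of points of $Q_{Ct}$ that satisfy (a). This is a product set, which gives (i) and statement 3).
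\end{IEEEproof}

We can now state the converse. The algorithm may be tailored to all the $f_i$, $g_i$ and $\Omega_i$, so that only the $b_i$ are private.

\begin{theorem}\label{thm:converse}
Under Assumption \ref{ass}, fix any algorithm. For almost every $\bm b\in\mathcal B$ with $m=m(\bm b)\ge1$, the following statements hold, almost surely if the algorithm is randomized.
\begin{enumerate}[leftmargin=*]
\item In model (B), $\rho(\bm b)\le\sigma/m$.
\item In model (C), $\rho(\bm b)\le\kappa/m$. If the run has sparse reloads, then $\rho(\bm b)\le\sigma/m$.
\item In model (S), $\rho(\bm b)\le\min\{\kappa,\ M\log(1+d_{\min})\}/m$, where $d_{\min}$ is the minimum degree of $\mathcal G$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Fubini's theorem we may fix the seed. Suppose that one of the bounds fails on a set of positive measure. By Lemma \ref{lem:generic} and countable subadditivity, there are a number $\bar\rho$ above that bound, a round $t_0$, a set $\A$ of size $m$, and a set $E$ of regular vectors with positive measure such that, on $E$, we have $\A^*=\A$ and
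\[
\|\lambda_i(t)-\lambda^*\|\le2^{-\bar\rho t}\quad\text{for all }i\text{ and all }t\ge t_0 .
\]
The map $G$ does not depend on $\bm b$, and $G_\A(\lambda^*)=\sum_jb_{j,\A}$. If $C_2$ is a Lipschitz constant of $G$, then on $E$,
\begin{equation}\label{eq:decode}
\Big\|G_\A\big(\lambda_i(t)^+\big)-\sum_jb_{j,\A}\Big\|\le C_22^{-\bar\rho t}\qquad(t\ge t_0).
\end{equation}

{\em The bounds $\sigma/m$ and $\kappa/m$.} Take a partition attaining $\sigma$ or $\kappa$, respectively, and choose one agent $i_a$ in each part. Fix all coordinates of $\bm b$ other than the $b_{i_a,\A}$ so that the slice $E'\subset\R^{mP}$ of $E$ has positive measure.

Let $\delta\in(0,1/6)$. In the case of sparse reloads, shrink $E'$, keeping positive measure, so that all its runs have at most $\delta t$ reloads for all $t$ beyond a common bound. By the Lebesgue density theorem, $E'$ fills a fraction at least $1-\delta$ of some axis-parallel cube. Denote its side by $s$.

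For large $t$, put $L=\lfloor\bar\rho t\rfloor$. By averaging over shifts, the cube contains a grid with spacing $s2^{-L}$ and $2^L$ points per axis, of which a fraction at least $1-\delta$ lies in $E'$. Let $X$ index a uniform point of this grid. On $E'$, \eqref{eq:decode} shows that $V_a$ confines $S$ to at most $(2C_2/s+1)^m$ values. Conditioning on whether the point lies in $E'$ gives
\[
\En(S\mid V_a)\le1+m\log(2C_2/s+1)+\delta m(L+\log P)\triangleq\varepsilon .
\]
Note that $\varepsilon/t\to\delta m\bar\rho$ as $t\to\infty$. In the sparse case, the expected number of reloads on crossing channels is at most $\delta t+2C\delta t\le3C\delta t$.

Apply Lemma \ref{lem:entropy}, divide by $t$, and let $t\to\infty$ and then $\delta\to0$. Statement 1) of the lemma, with $P=2$, gives $m\bar\rho\le\kappa$. Statements 2) and 3) give $m\bar\rho\le C/(P-1)=\sigma$. In each case this contradicts the choice of $\bar\rho$. Since (S) is a special case of (C), the bound $\kappa/m$ holds there too.

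{\em The degree bound.} Let agent $i$ have degree $d_{\min}$. Fix all coordinates other than $b_{i,\A}$ so that the slice of $E$ has positive measure in $\R^m$. Given the past outcomes on the edges at $i$, the vectors posted by its neighbors are fixed. Each coordinate of $z_i(t)$ therefore produces one of at most $1+d_{\min}$ sign patterns. So the estimate of any other agent after round $t$ takes at most $(1+d_{\min})^{Mt}$ values. By \eqref{eq:decode}, the slice has measure at most
\[
(1+d_{\min})^{Mt}\big(2C_22^{-\bar\rho t}\big)^m .
\]
This tends to zero when $m\bar\rho>M\log(1+d_{\min})$, which is a contradiction.
\end{IEEEproof}

Lemma \ref{lem:generic} and Theorems \ref{thm:achieve} and \ref{thm:converse} combine as follows.

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, consider the vectors $\bm b\in\mathcal B$ with $m\ge1$. In each case below, one algorithm attains the stated exponent almost everywhere, and no algorithm of the stated class exceeds it on a set of positive measure.
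\begin{enumerate}[leftmargin=*]
\item $\sigma/m$, among all algorithms in model (B).
\item $\sigma/m$, among algorithms with sparse reloads in model (C).
\item $M/m$, among all algorithms in model (S), if $\mathcal G$ has a bridge (so that $\kappa=M$).
\end{enumerate}
\end{corollary}

The exceptional null set cannot be dropped from the converse, since an algorithm may output the solution for one particular $\bm b$ without communicating.

\section{Examples}
The first example specializes the result to averaging. The second shows how kinks enter.

\begin{example}
Let $M=1$, $\Omega_i=[0,1]$, $f_i(x)=x^2/2$, $g_i(x)=-x$ and $b_i=-\xi_i$, where the private demands $\xi_i$ have mean $\bar\xi\in(0,1)$. Then $x_i^*=\lambda^*=\bar\xi$, so \eqref{eq:problem} is average consensus. By Corollary \ref{cor}, the best asymptotic convergence factor for almost all demands in model (B) is exactly $2^{-\sigma}$.

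Take $c_e=1$. If $\mathcal G$ is $d$-regular and $d$-edge-connected, then $c(\mathcal P)\ge d|\mathcal P|/2$, with equality for the partition into singletons. Hence $\sigma=dN/(2(N-1))$. Table \ref{tab} compares the exact exponent with the cut-set bound. Closing a long path into a cycle doubles the minimum cut but leaves the optimal exponent almost unchanged.
\end{example}

\begin{table}[h]
\centering
\caption{Bits of accuracy per round for average consensus in model (B)}\label{tab}
\begin{tabular}{lcc}
\hline
Graph & Optimal exponent $\sigma$ & Cut-set bound $\kappa$\\ \hline
Tree & $1$ & $1$\\
Cycle & $N/(N-1)$ & $2$\\
Hypercube, $N=2^d$ & $dN/(2(N-1))$ & $d$\\
Complete graph & $N/2$ & $N-1$\\ \hline
\end{tabular}
\end{table}

\begin{example}
Keep $g_i$ and $b_i$, and take $\Omega_i=[0,3]$ and $f_i(x)=(x^2+|x-1|)/2$. The response $\hat x_i(\lambda)$ equals $\lambda+1/2$ on $[0,1/2]$, equals $1$ on $[1/2,3/2]$, and equals $\lambda-1/2$ on $[3/2,7/2]$. Every mean demand $\bar\xi\in(1/2,3)$ is regular except $\bar\xi=1$, where the multipliers fill an interval.

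For regular demands on a path of any length, the algorithm for model (S) has error at most $2^{-t+o(t)}$. It achieves this although each agent only learns, once per round, whether its posted number is above or below those of its neighbors. No algorithm with this information has a larger exponent on a set of demands of positive measure.
\end{example}

\section{Conclusion}
This note has studied distributed nonsmooth optimization with strongly convex costs and coupled inequality constraints over one-bit channels. For almost all strictly feasible resource vectors with a binding constraint, the optimal exponent with bit channels is the tree packing number divided by the number of binding constraints. Sign couplings with decreasing gains attain the same exponent when each channel has its own inputs. With a single posted vector per agent, they gain at least one bit of accuracy per round asymptotically on every connected graph. On general graphs, the exact exponent for comparisons with unrestricted reloads remains between $\sigma/m$ and $\kappa/m$, and that of model (S) remains between $M/m$ and the bound of Theorem \ref{thm:converse}.

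\begin{thebibliography}{99}
\bibitem{Chang} T.-H. Chang, A. Nedi\'c, and A. Scaglione, ``Distributed constrained optimization by consensus-based primal-dual perturbation method,'' {\em IEEE Trans. Autom. Control}, vol. 59, no. 6, 2014.
\bibitem{Liang} S. Liang, X. Zeng, and Y. Hong, ``Distributed nonsmooth optimization with coupled inequality constraints via modified Lagrangian function,'' {\em IEEE Trans. Autom. Control}, vol. 63, no. 6, 2018; arXiv:1611.05542.
\bibitem{Zhang} J. Zhang, K. You, and T. Ba\c{s}ar, ``Distributed discrete-time optimization in multiagent networks using only sign of relative state,'' {\em IEEE Trans. Autom. Control}, vol. 64, no. 6, 2019.
\bibitem{Doost} M. Doostmohammadian and S. Pequito, ``Low-bit distributed constrained optimization with application to optimal scheduling and allocation,'' arXiv:2610.24431, 2026.
\bibitem{Li} T. Li, M. Fu, L. Xie, and J.-F. Zhang, ``Distributed consensus with limited communication data rate,'' {\em IEEE Trans. Autom. Control}, vol. 56, no. 2, 2011.
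\bibitem{Magnusson} S. Magn\'usson, H. Shokri-Ghadikolaei, and N. Li, ``On maintaining linear convergence of distributed learning and optimization under limited communication,'' {\em IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{Alimisis} F. Alimisis, P. Davies, and D. Alistarh, ``Communication-efficient distributed optimization with quantized preconditioners,'' in {\em Proc. ICML}, 2021.
\bibitem{Tsitsiklis} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' {\em J. Complexity}, vol. 3, no. 3, 1987.
\bibitem{Korhonen} J. H. Korhonen and D. Alistarh, ``Towards tight communication lower bounds for distributed optimisation,'' in {\em Proc. NeurIPS}, 2021.
\bibitem{Lin} C.-Y. Lin, V. Kostina, and B. Hassibi, ``Differentially quantized gradient methods,'' {\em IEEE Trans. Inf. Theory}, vol. 68, no. 9, 2022.
\bibitem{Ayaso} O. Ayaso, D. Shah, and M. A. Dahleh, ``Information theoretic bounds for distributed computation over networks of point-to-point channels,'' {\em IEEE Trans. Inf. Theory}, vol. 56, no. 12, 2010.
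\bibitem{Su} H.-I. Su and A. El Gamal, ``Distributed lossy averaging,'' {\em IEEE Trans. Inf. Theory}, vol. 56, no. 7, 2010.
\bibitem{Zhou} Y. Zhou and H. Sun, ``On the computation rate of All-Reduce,'' arXiv preprint, 2026.
\bibitem{Patarasuk} P. Patarasuk and X. Yuan, ``Bandwidth optimal all-reduce algorithms for clusters of workstations,'' {\em J. Parallel Distrib. Comput.}, vol. 69, no. 2, 2009.
\bibitem{Tutte} W. T. Tutte, ``On the problem of decomposing a graph into $n$ connected factors,'' {\em J. London Math. Soc.}, vol. 36, 1961.
\bibitem{NashWilliams} C. St. J. A. Nash-Williams, ``Edge-disjoint spanning trees of finite graphs,'' {\em J. London Math. Soc.}, vol. 36, 1961.
\bibitem{Evans} L. C. Evans and R. F. Gariepy, {\em Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{Cover} T. M. Cover and J. A. Thomas, {\em Elements of Information Theory}, 2nd ed. Wiley, 2006.
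\bibitem{Shannon} C. E. Shannon, ``Two-way communication channels,'' in {\em Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol. 1, 1961.
\bibitem{Daubechies} I. Daubechies, R. A. DeVore, C. S. G\"unt\"urk, and V. A. Vaishampayan, ``A/D conversion with imperfect quantizers,'' {\em IEEE Trans. Inf. Theory}, vol. 52, no. 3, 2006.
\bibitem{Wang} G. Wang, S. Venkataraman, A. Phanishayee, J. Thelin, N. Devanur, and I. Stoica, ``Blink: Fast and generic collectives for distributed ML,'' in {\em Proc. MLSys}, 2020.
\bibitem{Kushilevitz} E. Kushilevitz and N. Nisan, {\em Communication Complexity}. Cambridge University Press, 1997.
\bibitem{Nitinawarat} S. Nitinawarat, C. Ye, A. Barg, P. Narayan, and A. Reznik, ``Secret key generation for a pairwise independent network model,'' {\em IEEE Trans. Inf. Theory}, vol. 56, no. 12, 2010.
\end{thebibliography}
\end{document}
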